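# Nested Balanced Embedding of Optimal Dimension for High-Dimensional Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random linear embedding is a standard way to optimize a function on $[-1,1]^n$ that depends on only $k$ unknown coordinates. It can succeed only if the embedded subspace contains an optimum inside the box. However, to achieve this with probability $1-\delta$, hashing embeddings use dimension of order $k^2/\delta$ and dense embeddings use order $k\log(n/k)$. This paper determines the smallest possible dimension, up to absolute constants, for all $n$, $k$ and $\delta$. In particular, dimension $O(k)$ suffices for every $n$ when $\delta$ is constant or polynomially small in $k$, even if the optimum is at a corner. The construction nests balanced hash tables obtained by sampling without replacement, and the matching lower bound covers all random matrices. As a consequence, $\ell_1$ minimization can recover any fixed $k$-sparse vector with high probability from $O(k)$ measurements, whatever the ambient dimension.

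**Keywords:** Bayesian optimization; random embedding; balanced hashing; neighborly polytopes; sparse recovery

## 1. Introduction

Bayesian optimization is widely used to tune learning algorithms and other expensive systems, but it scales poorly with the number of parameters. In many applications only a few parameters matter, although one does not know which. Random embedding [1] exploits this by searching a low-dimensional subspace, chosen before any evaluation.

Let $f$ be defined on $[-1,1]^n$ and depend on at most $k$ *active* coordinates. One draws $R\in\mathbb R^{d\times n}$ and solves
$$\min_{y\in\mathbb R^d} f(R^\top y)\quad\text{subject to}\quad \|R^\top y\|_\infty\le1 .$$
The basic design question is how small $d$ can be if this problem is to have the same minimum as the original one with probability $1-\delta$. We call the answer $d^*(n,k,\delta)$.

Several choices of $R$ have been studied. Wang et al. [1] use a Gaussian matrix, for which $d=k$ suffices when there is no box. They clip infeasible points, which makes the embedding nonlinear and complicates both the search domain and the surrogate model [2, 4]. Nayebi et al. [3] avoid clipping by hashing the coordinates into $d$ buckets (HeSBO). Papenmeier et al. [5] balance the buckets (BAxUS). They show that this maximizes the probability of separating the active coordinates among matrices with one nonzero per column. Both guarantees are subject to the birthday bound.

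Letham et al. [4] use dense matrices with the constraint displayed above, and estimate the probability of containing an optimum by simulation. Cartis et al. [6] bound this probability for Gaussian matrices, and their bound decays with $n$. Results on centrally symmetric polytopes imply that dense matrices succeed with $d=O(k\log(2n/k))$ [8, 10]. The logarithm is needed by Gaussian matrices [9], and by every matrix when no failure is allowed [10]. Table 1 compares these bounds.

**Table 1.** Dimension sufficient to contain an optimum with probability $1-\delta$. The quantities $\ell$ and $\Lambda$ are defined in (1).

| Method | Dimension | Order for fixed $\delta$ and $n\to\infty$ |
|---|---|---|
| Independent hashing [3] | $O(k^2/\delta)$ | $k^2$ |
| Balanced hashing [5] | $O(\min\{n,k^2/\delta\})$ | $k^2$ |
| Dense matrices [8, 10] | $O(k\log(2n/k))$ | unbounded |
| Hashing, then a dense matrix (Section 3) | $O(k\log(k/\delta))$ | $k\log k$ |
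| This paper, with a matching lower bound | $\Theta(k(1+\ell/\Lambda))$ | $k$ |

This work leaves open whether the box must cost more than a constant factor over the unconstrained dimension $k$. We answer this question, starting from the idea of Chen, Zhou and Ma [7]: assign coordinates to buckets by sampling without replacement, so that all buckets have nearly the same size. Put
$$L=\log\frac1\delta,\qquad \ell=\min\Big\{L,\ \log\frac{2n}k\Big\},\qquad \Lambda=\log\Big(2+\frac{k\ell}L\Big).\tag{1}$$
Our results are the following.

- We construct a nested balanced embedding (NBE) and prove that no random matrix improves on it by more than a constant factor. For all $2\le k\le n$ and $0<\delta\le1/2$,
$$d^*(n,k,\delta)=\Theta\big(k\,(1+\ell/\Lambda)\big).\tag{2}$$
- In particular, $d^*=\Theta(k)$ for every $n$ when $\delta\ge k^{-O(1)}$.
- The same formula gives the optimal number of measurements for $\ell_1$ minimization to recover a fixed $k$-sparse vector with probability $1-\delta$.

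Section 2 gives the definitions and a compression lemma. Section 3 reviews balanced hashing and its limitation. Section 4 constructs the NBE, and Section 5 proves (2). Section 6 treats sparse recovery, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The Euclidean norm is $\|\cdot\|$, and $x_S$ is the restriction of $x$ to $S$. The row space of $R$ is $\operatorname{row}(R)=\{R^\top y\}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

We assume $2\le k\le n$ and $0<\delta\le1/2$. (For $k=1$, a single row of ones suffices.) Then
$$1\le\ell\le L,\qquad 2\le2^\Lambda\le k+2\le2k .$$

### 2.2. Theoretical basis of box-constrained embeddings

**Definition 1.** A *pattern* is a pair $(S,s)$ with $S\subseteq[n]$ and $s\in[-1,1]^S$. It is a *corner pattern* if $s\in\{\pm1\}^S$. A matrix $R$ *reaches* $(S,s)$ if some $x\in\operatorname{row}(R)$ satisfies $\|x\|_\infty\le1$ and $x_S=s$. A random $R\in\mathbb R^{d\times n}$ is a *$(k,\delta)$-box embedding* if it reaches each fixed pattern with $|S|\le k$ with probability at least $1-\delta$. The least such $d$ is $d^*(n,k,\delta)$.

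This is exactly the requirement of Section 1. If $f$ has active set $S$ and minimizer $x^*$, it suffices to reach $(S,x^*_S)$. Conversely, the objectives $f(x)=\|x_S-s\|^2$ show that every pattern is needed.

We use the following published result.

**Lemma 2.1 (Gordon [11]).** Let $T$ be a nonempty closed subset of the unit sphere of $\mathbb R^M$. Let $G\in\mathbb R^{d\times M}$ and $g\in\mathbb R^M$ have independent standard normal entries. Then
$$\mathbb E\min_{v\in T}\|Gv\|\ge\sqrt{d-1}-\mathbb E\max_{v\in T}\langle g,v\rangle .$$

It yields a block version of the Kashin–Garnaev–Gluskin width estimate [12]. We include the standard proof. A vector $v\in(\mathbb R^p)^N$ has $N$ blocks, written $v[b]$.

**Lemma 2.2.** For $\sigma\ge1$ there is a matrix $G$ with $pN$ columns and
$$\big\lceil3\sigma\big(p+2+2\ln(1+N/\sigma)\big)\big\rceil+2$$
rows that has the following property. For every $\theta\in(\mathbb R^p)^N$, some $w\in\operatorname{row}(G)$ satisfies
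$$\max_b\|w[b]-\theta[b]\|\le\|\theta\|/\sqrt\sigma .$$

*Proof.* Let $T=\{v:\|v\|=1,\ \sum_b\|v[b]\|\le\sqrt\sigma\}$. Put $t=\sqrt{2\ln(1+N/\sigma)}$ and $\lambda=\sqrt p+t$. For $v\in T$,
$$\langle g,v\rangle\le\lambda\sqrt\sigma+\Big(\sum_b(\|g[b]\|-\lambda)_+^2\Big)^{1/2}.$$
By Gaussian concentration,
$$\mathbb E(\|g[b]\|-\lambda)_+^2\le\int_0^\infty2a\,e^{-(t+a)^2/2}\,da\le2e^{-t^2/2}\le2\sigma/N .$$
Thus $\mathbb E\max_T\langle g,v\rangle\le\sqrt\sigma(\sqrt p+t+\sqrt2)$, and the square of this bound is at most $3\sigma(p+t^2+2)$.

By Lemma 2.1, some $G$ with the stated number of rows has $\ker G\cap T=\emptyset$. Every $v\in\ker G$ then satisfies $\|v\|\le\sigma^{-1/2}\sum_b\|v[b]\|$. By duality, the distance from $\theta$ to $\operatorname{row}(G)$ in the norm $\max_b\|\cdot[b]\|$ is
$$\max\Big\{\langle\theta,v\rangle:\ v\in\ker G,\ \sum_b\|v[b]\|\le1\Big\}\le\|\theta\|/\sqrt\sigma .\qquad\square$$

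## 3. Balanced hashing embedding

Algorithm 1 is the balanced matrix of [7], written in terms of a permutation. Essentially the same matrix is used for optimization in [5]. We take only the construction from [7] and do not use its distance-preservation bound.

> **Algorithm 1. Balanced hashing into $N$ buckets**
>
> 1. Draw a uniformly random bijection $\pi:[n]\to\{0,\dots,n-1\}$.
> 2. Put coordinate $i$ in bucket $\pi(i)\bmod N$.
> 3. Let column $i$ of $R$ contain a random sign in the row of its bucket, and zeros elsewhere.

Each bucket holds $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$ coordinates, so two given coordinates collide with probability at most $1/N$. If the elements of $S$ do not collide, every pattern on $S$ is reached. Hence $N=\lceil k^2/\delta\rceil$ suffices. Compressing these $N$ rows with the matrix of [10] lowers the dimension to $O(k\log(k/\delta))$.

The remaining logarithm is the main difficulty. With $O(k)$ buckets, a constant fraction of the active coordinates collide. One may try to repair these in further, smaller tables, as in multilevel hashing [13]. But a repair also perturbs other coordinates. If a whole bucket already has value $1$, any positive perturbation in that bucket leaves the box.

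We therefore replace the constant value on a bucket by a parabola with its peak at the active coordinate. The later tables are arranged so that their errors have less curvature than this parabola.

## 4. Nested balanced embedding

Set
$$q=1300\lceil\ell/\Lambda\rceil,\qquad J=\lceil\Lambda/26\rceil,$$
and, for $j\ge1$,
$$N_j=k\,2^{qj},\qquad k_j=k\,2^{-26(j-1)},\qquad \sigma_j=2500\cdot16^{6j}k_j .$$
Level $j$ has $N_j$ buckets and will be responsible for at most $k_j$ active coordinates. These choices give
$$qJ\ge50\max\{\ell,\Lambda\},\qquad k_J>k2^{-\Lambda}\ge\tfrac12 .\tag{3}$$
In particular, $\sigma_j\ge1$ for $j\le J$.

Two families of objects are fixed in advance.

- Points $c_0=0,c_1,\dots,c_{2^q-1}\in\mathbb R^q$ have norm at most $1/2$ and pairwise distance at least $1/4$. They exist because the balls of radius $1/4$ around a maximal separated set cover the ball of radius $1/2$.
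- For $j\in[J]$, the matrix $G_j$ is given by Lemma 2.2 with $p=q+2$, $N=N_j$ and $\sigma=\sigma_j$.

For $u\in\mathbb R^q$ write $\psi(u)=(1,u,\|u\|^2)\in\mathbb R^{q+2}$.

> **Algorithm 2. Nested balanced embedding (NBE)**
>
> 1. Draw a uniformly random bijection $\pi:[n]\to\{0,\dots,n-1\}$.
> 2. Expand $\pi(i)=t_0(i)+k\sum_{m\ge1}2^{q(m-1)}t_m(i)$, with $0\le t_0(i)<k$ and $0\le t_m(i)<2^q$.
> 3. For $j\ge1$, define the bucket and the position of coordinate $i$ at level $j$ by
> $$b_j(i)=\pi(i)\bmod N_j,\qquad u_j(i)=\sum_{m>j}16^{\,j+1-m}c_{t_m(i)} .$$
> 4. For $j\in[J]$, let column $i$ of $E_j$ be the vector of $(\mathbb R^{q+2})^{N_j}$ that has $\psi(u_j(i))$ in block $b_j(i)$ and zeros elsewhere.
> 5. Output the matrix $R$ obtained by stacking $G_1E_1,\dots,G_JE_J$.

**Remark 1.** Each level is a balanced partition as in Algorithm 1. The bucket $b_j(i)$ records the digits $t_0(i),\dots,t_j(i)$, so each level refines the preceding one. Because $\pi$ samples without replacement, collisions are impossible once $N_j\ge n$. This is what lets the dimension stop growing as $\delta\to0$.

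**Remark 2.** The only randomness in $R$ is the order of its columns. The row space consists of the vectors $\sum_jE_j^\top w_j$ with $w_j\in\operatorname{row}(G_j)$, where
$$(E_j^\top w_j)_i=\langle w_j[b_j(i)],\psi(u_j(i))\rangle .$$
On each of its buckets, a level therefore contributes a quadratic function of the position.

## 5. Properties of the NBE

We first show that the levels isolate the active coordinates and that compression errors are smooth. These two facts give the upper bound in (2). We then prove the lower bound.

### 5.1. Isolation of the active coordinates

Fix $S$ with $|S|\le k$. For $i\in S$, let $j(i)\ge1$ be the first level at which the bucket of $i$ contains no other element of $S$. Call $S$ *well hashed* if every $j(i)$ is at most $J$ and
$$|\{i\in S:j(i)=j\}|\le k_j\qquad\text{for all }j\in[J].$$

**Lemma 5.1.** The set $S$ is well hashed with probability at least $1-\delta$.

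*Proof.* Reveal $\pi$ on the elements of $S$ one at a time. Let $Z_j$ count the elements that land in a level-$j$ bucket occupied by an earlier element. If $N_j\ge n$, then $Z_j=0$.

Otherwise every bucket has at most $2n/N_j$ places. Suppose that $a$ elements have been revealed and that their buckets have $A\le n$ places in total. The next element lands in one of these buckets with probability
$$\frac{A-a}{n-a}\le\frac An\le\frac{2k}{N_j}=2^{1-qj}.$$
Consequently, for every integer $z\ge1$,
$$\mathbb P(Z_j\ge z)\le\binom kz2^{(1-qj)z}.\tag{4}$$
At most $2Z_j$ elements of $S$ share their level-$j$ bucket with another element of $S$. Since $k_1=k$, it suffices that $Z_J=0$ and that $Z_j\le k_{j+1}/2$ for $1\le j<J$.

Consider the last level. If $\ell=\log(2n/k)$, then $N_J\ge n$ by (3), so $Z_J=0$. Otherwise $\ell=L$ and $2^\Lambda=k+2$. Then (3) and (4) give
$$\mathbb P(Z_J\ge1)\le2^{1+\Lambda-25(L+\Lambda)}\le\delta/2 .$$

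Earlier levels exist only if $\Lambda>26$. In that case $k\ell/L=2^\Lambda-2\ge2^{\Lambda-1}$, so (3) gives $k_J\ge L/(2\ell)$. Apply (4) with $z=\lceil k_{j+1}/2\rceil$ and $\binom kz\le(ek/z)^z$:
$$\mathbb P(Z_j>k_{j+1}/2)\le\big(4e\,2^{(26-q)j}\big)^z\le2^{-qjk_{j+1}/4}.$$
Put $a=J-j\ge1$. Since $J\le2ja$ and $a^2\le2^{26(a-1)}$,
$$jk_{j+1}=j\,2^{26(a-1)}k_J\ge aJk_J/2 .$$
Hence $qjk_{j+1}/4\ge a\cdot50\ell\cdot L/(16\ell)\ge3aL$. The earlier levels thus fail with total probability at most $\sum_{a\ge1}\delta^{3a}\le\delta/2$. $\square$

### 5.2. Smoothness of the compression error

**Lemma 5.2.** All positions have norm at most $8/15$. Suppose $b_j(i)=b_j(i')$, and let $\Delta=u_j(i')-u_j(i)$. For every level $m\ge1$:

(a) If $b_m(i)=b_m(i')$, then $u_m(i')-u_m(i)=16^{m-j}\Delta$.

(b) If $b_m(i)\ne b_m(i')$, then $\|\Delta\|\ge16^{j-m}$.

*Proof.* The norm is at most $\frac12\sum_{a\ge0}16^{-a}=8/15$. Part (a) follows from the recursion $u_{a-1}(i)=c_{t_a(i)}+u_a(i)/16$, because $i$ and $i'$ have the same digits up to index $\max\{j,m\}$.

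For (b), let $a$ be the first index at which their digits differ, so that $j<a\le m$. The recursion gives
$$\|u_{a-1}(i')-u_{a-1}(i)\|\ge\tfrac14-\tfrac1{15}\ge\tfrac1{16}.$$
By (a), $\|\Delta\|\ge16^{j-a}\ge16^{j-m}$. $\square$

Call $e\in\mathbb R^n$ an *error of size $\varepsilon$* if
$$e=\sum_{m=1}^JE_m^\top\xi_m\qquad\text{with}\qquad\|\xi_m[b]\|\le\varepsilon\,16^{-3m}\ \text{ for all }m,b .$$
Such an error jumps between buckets, but it still has a first-order expansion at every coordinate.

**Lemma 5.3.** Let $e$ be an error of size $\varepsilon$. Then $\|e\|_\infty\le\varepsilon$. Moreover, for every $i\in[n]$ and $j\in[J]$ there are $\alpha\in\mathbb R$ and $g\in\mathbb R^q$ with $|\alpha|,\|g\|\le\varepsilon$ such that
$$|e_{i'}-\alpha-\langle g,\Delta\rangle|\le\varepsilon\|\Delta\|^2\tag{5}$$
whenever $b_j(i')=b_j(i)$ and $\Delta=u_j(i')-u_j(i)$.

*Proof.* Consider one term $e^{(m)}=E_m^\top\xi_m$, and put $\varepsilon_m=\varepsilon16^{-3m}$ and $\lambda=16^{m-j}$. Since $\|\psi(u)\|\le2$ on the unit ball, $\|e^{(m)}\|_\infty\le2\varepsilon_m$. Define
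$$Q(u)=\langle\xi_m[b_m(i)],\psi(u)\rangle,\qquad\alpha_m=Q(u_m(i)),\qquad g_m=\lambda\nabla Q(u_m(i)).$$
Then $|\alpha_m|\le2\varepsilon_m$ and $\|g_m\|\le3\lambda\varepsilon_m$. We bound the remainder $e^{(m)}_{i'}-\alpha_m-\langle g_m,\Delta\rangle$ in two cases.

If $b_m(i')=b_m(i)$, then $e^{(m)}_{i'}=Q(u_m(i)+\lambda\Delta)$ by Lemma 5.2(a). The remainder is the quadratic term, whose absolute value is at most $\varepsilon_m\lambda^2\|\Delta\|^2$.

Otherwise $\lambda\|\Delta\|\ge1$ by Lemma 5.2(b). The absolute value of the remainder is then at most
$$4\varepsilon_m+3\varepsilon_m\lambda\|\Delta\|\le7\varepsilon_m\lambda^2\|\Delta\|^2 .$$

Since $\lambda\le16^m$, each of $2\varepsilon_m$, $3\lambda\varepsilon_m$ and $7\lambda^2\varepsilon_m$ is at most $7\varepsilon16^{-m}$. These bounds sum over $m$ to at most $\varepsilon$. Take $\alpha=\sum_m\alpha_m$ and $g=\sum_mg_m$. $\square$

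### 5.3. Preservation of the optimum

The next proof fixes the value and the gradient at each peak and uses curvature to control the nearby coordinates. This device comes from the dual certificates of super-resolution [14].

**Theorem 5.4.** The matrix $R$ of Algorithm 2 has $O(k(1+\ell/\Lambda))$ rows. Let $\gamma=\frac13(k/n)^{8/q}$, and fix $S$ with $|S|\le k$. With probability at least $1-\delta$, for all $s\in[-1,1]^S$ simultaneously, there is $x\in\operatorname{row}(R)$ with
$$x_S=s\qquad\text{and}\qquad|x_i|\le1-\gamma\ \text{ for all }i\notin S .\tag{6}$$
In particular, $R$ is a $(k,\delta)$-box embedding.

*Proof.* We have $\sigma_j=2500\cdot2^{26}\cdot4^{-j}k$ and $N_j/\sigma_j\le2^{(q+2)j}$. Since $\sigma_j\ge1$, the matrix $G_j$ has $O(kq\,j4^{-j})$ rows. The total is $O(kq)$, as claimed.

By Lemma 5.1 we may assume that $S$ is well hashed. The set of $s$ for which (6) is solvable is convex, so we may also assume $s\in\{\pm1\}^S$.

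For $i\in S$, let $C_i\subseteq[n]$ be the bucket of $i$ at level $j(i)$. These sets are disjoint. Indeed, two buckets that intersect are nested, and the larger would then contain two elements of $S$. For $i'\in C_i$ write $\Delta_{i'}=u_{j(i)}(i')-u_{j(i)}(i)$.

*Step 1: approximating local quadratics.* Suppose that we are given data $(\alpha_i,g_i,\kappa_i)_{i\in S}$ with $|\alpha_i|,\|g_i\|,|\kappa_i|\le\rho$. Define $F\in\mathbb R^n$ by
$$F_{i'}=\alpha_i+\langle g_i,\Delta_{i'}\rangle+\kappa_i\|\Delta_{i'}\|^2\quad\text{for }i'\in C_i,$$
and by $F=0$ outside $\bigcup_iC_i$. We claim that $F+e\in\operatorname{row}(R)$ for some error $e$ of size $\rho/10$.

Put $\bar u=u_{j(i)}(i)$. On $C_i$ we have $F_{i'}=\langle\theta^{(i)},\psi(u_{j(i)}(i'))\rangle$, where
$$\theta^{(i)}=\big(\alpha_i-\langle g_i,\bar u\rangle+\kappa_i\|\bar u\|^2,\ \ g_i-2\kappa_i\bar u,\ \ \kappa_i\big),\qquad\|\theta^{(i)}\|\le5\rho .$$
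Let $\theta_j$ have $\theta^{(i)}$ in block $b_j(i)$ for each $i\in S$ with $j(i)=j$, and zeros elsewhere. Then $F=\sum_jE_j^\top\theta_j$. Because $S$ is well hashed, $\|\theta_j\|\le5\rho\sqrt{k_j}$. Lemma 2.2 supplies $w_j\in\operatorname{row}(G_j)$ with
$$\max_b\|w_j[b]-\theta_j[b]\|\le5\rho\sqrt{k_j/\sigma_j}=\frac\rho{10}\,16^{-3j}.$$
The claim holds with $e=\sum_jE_j^\top(w_j-\theta_j)$.

*Step 2: correcting values and gradients.* Apply Step 1 to the data $(s_i,0,-s_i/2)$ with $\rho=1$. This gives $F^0+e^0\in\operatorname{row}(R)$, where $e^0$ has size $1/10$.

Suppose that $e^t$ has size $10^{-t-1}$. Let $(\alpha_i^t,g_i^t)$ be given by Lemma 5.3 for $e^t$, coordinate $i$ and level $j(i)$. Apply Step 1 to the data $(-\alpha_i^t,-g_i^t,0)$. This gives $F^{t+1}+e^{t+1}\in\operatorname{row}(R)$, where $e^{t+1}$ has size $10^{-t-2}$.

The series $x=\sum_{t\ge0}(F^t+e^t)$ converges absolutely, so $x\in\operatorname{row}(R)$.

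*Step 3: checking the box.* Outside $\bigcup_iC_i$ only the errors contribute, and $|x_{i'}|\le1/9\le1-\gamma$. For $i'\in C_i$,
$$x_{i'}=s_i\Big(1-\tfrac12\|\Delta_{i'}\|^2\Big)+\sum_{t\ge0}\big(e^t_{i'}-\alpha_i^t-\langle g_i^t,\Delta_{i'}\rangle\big).$$
By (5), the sum has absolute value at most $\|\Delta_{i'}\|^2/9$. Therefore
$$1-\tfrac{11}{18}\|\Delta_{i'}\|^2\le s_ix_{i'}\le1-\tfrac7{18}\|\Delta_{i'}\|^2 .\tag{7}$$
For $i'=i$ this says $x_i=s_i$.

Now let $i'\ne i$. Since $\|\Delta_{i'}\|^2\le2$, the left side of (7) is at least $-2/9\ge-(1-\gamma)$. Let $M$ be the first level with $N_M\ge n$. That level separates $i$ from $i'$, so $M\ge2$ and $2^{q(M-1)}<n/k$. By Lemma 5.2(b),
$$\|\Delta_{i'}\|^2\ge2^{-8(M-1)}\ge(k/n)^{8/q}.$$
Hence the right side of (7) is at most $1-\gamma$. This proves (6). $\square$

### 5.4. Optimality of the dimension

Linial and Novik [10] used a volume argument for matrices that reach every pattern. When failures are allowed, a packing may involve too many pairs of sets for a union bound. We avoid this by asking only that a set can be extended by every *small* set.

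**Theorem 5.5.** Every $(k,\delta)$-box embedding has
$$d\ge\max\Big\{k,\ \frac{k\ell}{192\Lambda}\Big\}.$$

*Proof.* Fix $S$ with $|S|=k$. If $d<k$, then for each $R$ the reachable vectors $s$ lie in a proper subspace of $\mathbb R^S$. By Fubini's theorem, some $s$ is reached with probability zero. Thus $d\ge k$, and this proves the theorem when $\ell<64\Lambda$.

Assume $\ell\ge64\Lambda$. From here on we use only corner patterns. Set
$$h=\lfloor k/2\rfloor,\qquad N=\lfloor k2^{\ell/8}\rfloor,\qquad r=\min\{\lfloor L/\ell\rfloor,\ \lceil h/2\rceil\}.$$
Then $h\ge k/3$, $N\le n$, $r\ge1$ and $h+r\le k$. Also
$$k/r\le\max\{2k\ell/L,\ 6\}\le3\cdot2^\Lambda .\tag{8}$$
It follows that
$$\binom Nr\le(eN/r)^r\le2^{r(4+\Lambda+\ell/8)}\le2^{r\ell/2}\le2^{L/2}.$$

Call an $h$-set $S\subseteq[N]$ *extendable* if, for every $r$-set $T\subseteq[N]\setminus S$, the matrix reaches the pattern equal to $+1$ on $S$ and $-1$ on $T$. A fixed $S$ fails to be extendable with probability at most $\delta2^{L/2}\le1/2$. Fix a realization of $R$ for which at least half of the $h$-sets are extendable.

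For a fixed $S$, a uniformly random $h$-set $S'\subseteq[N]$ has $|S'\setminus S|<r$ with probability at most
$$\binom h{h-r+1}\Big(\frac hN\Big)^{h-r+1}\le\Big(\frac{4h}N\Big)^{h/2}.$$
Greedy selection therefore gives a family $\mathcal F$ of extendable sets such that $|S'\setminus S|\ge r$ for distinct members, and
$$\log|\mathcal F|\ge\frac h2\log\frac N{4h}-1\ge\frac h2\Big(\frac\ell8-2\Big)-1\ge\frac{h\ell}{32}\ge\frac{k\ell}{96}.\tag{9}$$

Let $a_1,\dots,a_n$ be the columns of $R$. Their span has dimension at most $d$ and carries the norm
$$\|z\|_*=\sup\{\langle y,z\rangle:\|R^\top y\|_\infty\le1\}.$$
The points $z_S=\sum_{i\in S}a_i$ satisfy $\|z_S\|_*\le h$. For distinct $S,S'\in\mathcal F$, choose an $r$-set $T\subseteq S'\setminus S$. Since $S$ is extendable, there is $y$ with $\|R^\top y\|_\infty\le1$, $\langle y,z_S\rangle=h$ and $\langle y,z_{S'}\rangle\le h-2r$. Hence $\|z_S-z_{S'}\|_*\ge2r$.

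The open balls of radius $r$ around these points are disjoint and lie in the ball of radius $h+r$. Comparing volumes and using (8),
$$\log|\mathcal F|\le d\log(1+h/r)\le d(\Lambda+1)\le2d\Lambda .$$
Together with (9), this proves the theorem. $\square$

**Remark 3.** Theorems 5.4 and 5.5 establish (2). Three cases are worth recording.

- If $n\ge k/\delta$, then $d^*=\Theta\big(k+k\log(1/\delta)/\log k\big)$. Deleting columns shows that this is also an upper bound for every smaller $n$. Thus $\delta\ge k^{-A}$ with $A\ge1$ gives $d^*=O(Ak)$ for all $n$.
- If $n\le k^A$, then $d^*=O(Ak)$ even for $\delta=2^{-\sqrt k}$.
- If $L\ge k\log(2n/k)$, then $d^*=\Theta(k\log(2n/k))$, in agreement with [10].

**Remark 4.** The value of $k$ need not be known. Stack the embeddings for $k=2,4,8,\dots$ (ending at $n$), each with $\delta=1/k$. Adding rows only enlarges the row space. For every $k$, the first $O(k)$ rows then form a $(k,1/k)$-box embedding. The search space can therefore be enlarged gradually, as in [5], without discarding earlier evaluations.

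**Remark 5.** Two features of the model are necessary.

First, the active directions cannot be arbitrary. For $v\in\{\pm1\}^n$, the objective $-\langle v,x\rangle$ has one active direction and the unique minimizer $v$. A $d$-dimensional subspace contains at most $2^d$ vertices of the box, so success probability $1/2$ for every $v$ forces $d\ge n-1$.

Second, the search domain must be allowed to be a polytope, as in [4]. If $R^\top$ maps the cube $[-1,1]^d$ into the box, every column of $R$ has $\ell_1$ norm at most $1$. For $y$ in that cube, $(R^\top y)_i=\pm1$ forces $y_t=\pm\operatorname{sign}(R_{ti})$ wherever $R_{ti}\neq0$. Keeping one nonzero per column and replacing it by its sign thus loses no corner pattern. With a cubic domain, no matrix improves on hashing at the corners.

## 6. Application to sparse recovery

Given $Rz$, basis pursuit returns a minimizer $\hat z$ of $\|\cdot\|_1$ subject to $R\hat z=Rz$. It needs order $k\log(2n/k)$ measurements to recover all $k$-sparse vectors at once [10]. Gaussian matrices need this order even for one fixed vector [9]. Order $k$ is known to suffice for nonnegative vectors [15] and for supports whose gaps are of order $n/k$ [14]. The next theorem assumes nothing about the signs or the spacing.

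**Theorem 6.1.** The least $d$ for which some random $R\in\mathbb R^{d\times n}$ makes each fixed $k$-sparse vector the unique solution of basis pursuit with probability at least $1-\delta$ is $\Theta(k(1+\ell/\Lambda))$.

Moreover, let $R$ be the NBE and fix $S$ with $|S|\le k$. With probability at least $1-\delta$, every $z\in\mathbb R^n$ and every corresponding minimizer $\hat z$ satisfy
$$\|\hat z-z\|_1\le12\,(n/k)^{8/q}\,\|z_{S^c}\|_1 .\tag{10}$$

*Proof.* We use the standard null space argument [16]. Assume the event of Theorem 5.4, and put $v=\hat z-z\in\ker R$. Take $x$ as in (6) with $s=\operatorname{sign}(v_S)$. Since $\langle x,v\rangle=0$,
$$\|v_S\|_1\le(1-\gamma)\|v_{S^c}\|_1 .$$
From $\|\hat z\|_1\le\|z\|_1$ we get $\|v_{S^c}\|_1-\|v_S\|_1\le2\|z_{S^c}\|_1$. Thus $\|v\|_1\le2\|v_{S^c}\|_1\le4\|z_{S^c}\|_1/\gamma$, which is (10). If $z$ is supported on $S$, this gives $\hat z=z$.

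For the lower bound, suppose that $z$ has support $S$ and is the unique minimizer. The columns indexed by $S$ are linearly independent. Otherwise a small step along a kernel vector supported on $S$, in one of the two directions, would not increase the $\ell_1$ norm. Taking $|S|=k$ gives $d\ge k$. Linear programming duality also gives $x\in\operatorname{row}(R)$ with $\|x\|_\infty\le1$ and $x_S=\operatorname{sign}(z_S)$. Every corner pattern with $|S|\le k$ is therefore reached with probability at least $1-\delta$, and the rest of the proof of Theorem 5.5 applies. $\square$

**Remark 6.** The factor in (10) grows with $n/k$, with exponent $8/q<1/160$. Some growth is unavoidable with $O(k)$ rows, because recovery with a constant factor needs $\Omega(k\log(n/k))$ measurements [17]. Since the NBE is a fixed matrix with randomly ordered columns, the theorem also gives a single deterministic matrix with $O(k)$ rows that recovers all vectors on all but a $1/k$ fraction of the supports of size $k$.

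## 7. Conclusion

We determined the smallest dimension in which a random linear embedding contains an optimum of a box-constrained function with $k$ active coordinates. At constant or polynomially small failure probability, the box costs only a constant factor over the unconstrained problem. The construction combines nested balanced hashing with quadratic peaks that absorb the errors of the other levels. It also gives the optimal number of measurements for recovering a fixed sparse vector by $\ell_1$ minimization.

The results concern containment of an optimum and do not bound the cost of finding it in the subspace. Our constants are very large, and we report no experiments. Two questions remain. What is the best constant in $d^*=\Theta(k)$ for fixed $\delta$ and unbounded $n$? Can the optimal order be attained by a matrix with few nonzeros in each column?
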